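\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{CCN Interest Forwarding with Unbounded Delays:\\
The Optimal Per-Slot Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interest forwarding in a Content Centric Network (CCN) is a multi-armed bandit
problem in which the cost of an action is the delay of its own feedback. For
delays bounded by a known $D$ and gaps bounded below by a known $d$,
Avrachenkov and Jacko showed that a suboptimal router is chosen in slot $t$
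with probability at most $C/t+o(1/t)$, where $C>8D^2/d^2$. We give an algorithm
that needs neither $D$ nor $d$ and chooses a suboptimal router $j$ with
probability at most $1/(\kappa_jt)+o(1/t)$. Here $\kappa_j$ is a minimal
Kullback--Leibler divergence, and no consistent policy has a smaller constant.
We assume only that the best router has a finite mean delay, so heavy tails are
allowed and the other routers may lose interests. The result follows from an
explicit finite-time bound. For $K$ routers with delays at most $D$ and smallest
gap $\Delta$, the same algorithm errs with probability
$\widetilde O(D+KD^2/\Delta^2)/t$ in every slot $t\ge1$, which is optimal up to
logarithmic factors that do not depend on $t$.
\end{abstract}

\noindent\textbf{Key-words:} Content Centric Networks, Interest Forwarding,
Multi-Armed Bandits with Delays, Last-Iterate Bounds

\section{Introduction}

In a Content Centric Network \cite{Jetal09}, a node obtains a chunk of content
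by sending an interest to a neighbour router. Several neighbours may be able to
deliver the chunk, and the node can find the fastest one only by trying them.
Response times have no natural upper limit: a cache miss sends the interest
further upstream, queues build up, and some interests are never answered.
Moreover, an application cares about the interest it is sending now. It is
therefore useful to have a guarantee for each individual slot, and one that
does not rest on a bound for the delays.

Avrachenkov and Jacko \cite{AJ12} modelled this task as a Multi-Armed Bandit
(MAB) problem in which costs and delays coincide. Their main result
\cite[Theorem~4]{AJ12} is a per-slot guarantee for the tuned $\eps$-greedy
algorithm of \cite{ACF02}. If all delays are at most $D$ and every suboptimal
mean exceeds the best one by at least $d>0$, then a given suboptimal router is
used in slot $t$ with probability at most $C/t+o(1/t)$. The tuning constant $C$
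has to exceed $8D^2/d^2$, so $D$ and $d$ must be known, and the remainder
carries the factor $e^{(D+1)/8}$.

Later work on delays has concentrated on cumulative regret. Delays independent
of the payoff are treated in \cite{JGS13}, payoff-dependent delays in
\cite{LSKM21,Han26}, and delays serving as rewards in \cite{TWZ24}. The
strongest result we know for delays serving as costs is due to Schlisselberg,
Cohen, Lancewicki and Mansour \cite{SCLM25}. It needs a known bound $D$, and its
leading term, measured in slots, has order $\sum_jD^2\ln t/\Delta_j$, where the
$\Delta_j$ are the gaps. Without delays, the optimal constant in front of
$\ln t$ was identified in \cite{LR85,BK96}. Honda and Takemura \cite{HT15}
attained it for payoffs that are bounded on one side and have an exponential
moment; see \cite{EV26} for a recent approach through e-values. Cumulative
bounds, however, do not control a prescribed slot. The closest per-slot result
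without a known gap is that of Zhan, Han and Zhang \cite{ZHZ25}. For $K$ arms
with undelayed costs in $[0,1]$ and smallest gap $\Delta$, they prove the bound
$O(K^4\Delta^{-8}\ln^4(2K)/t)$ for Tsallis-INF. We know of no published per-slot
bound with the optimal constant, even without delays.

In this paper we prove such a bound, for arbitrary delay distributions of which
at least one has a finite mean. We also determine the optimal constant when a
lower bound on the gaps is known, and, for bounded delays, the best constant
valid in all slots at once, up to logarithmic factors. The upper bounds extend
to costs that depend on the delays in any way. In the setting of \cite{ZHZ25}
they give $\widetilde O(K/\Delta^2)/t$.

The algorithm has to change, since tuned $\eps$-greedy explores all routers at a
rate fixed in advance. We keep its greedy step and replace its isolated random
probes by rare sequential tests, which we call audits. Several ingredients are
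known. Alternating tests with the use of a favourite arm appears in
\cite{Cover68}, and comparisons of a leader with its challengers in
\cite{Chan20}. Truncation and the median of means are used for bandits in
\cite{BCL13}. The test statistic is Cover's universal portfolio
\cite{Cover91,CO96}, applied to means in \cite{OJ24}; its expected rejection
time is studied in \cite{WSJ25}. What we add is a way to schedule the tests. The
probabilities that successive audits overlook the best router multiply, so each
audit needs only a small part of the required confidence. Each audit is placed
at a random time, which turns its expected cost into a bound for every slot.

Section~\ref{sec:model} describes the model and the algorithm.
Section~\ref{sec:audits} analyzes the audits. Section~\ref{sec:bound} contains
the per-slot bounds and the matching lower bounds, and
Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the
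Appendix.

\section{Model and interest forwarding strategy}
\label{sec:model}

In each slot $t=0,1,2,\dots$ the user sends one interest to a router
$I_t\in\{1,\dots,K\}$, where $K\ge2$. An interest sent to router $k$ in slot $t$
is answered in slot $t+X_k(t)$. The delay $X_k(t)$ is drawn from an unknown
distribution $F_k$, independently of the past. The choice of $I_t$ may use
internal randomization and the answers received by the end of slot $t-1$. This
is the model of \cite{AJ12}, except that $F_k$ may be any distribution on
$\{1,2,\dots\}\cup\{\infty\}$. An infinite delay is a lost interest.

Let $\mu_k\in[1,\infty]$ be the mean of $F_k$. Our only assumption on the delays
is
\[
\mu_*:=\min_k\mu_k<\infty .
\]
Router $k$ is optimal if $\Delta_k:=\mu_k-\mu_*$ is zero, and there may be
several optimal routers. We suppose that some router is suboptimal, since
otherwise there is nothing to prove, and write $\Delta$ for the smallest
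positive gap. The user is given a number $d$ with $0\le d<\Delta$.
\emph{The value $d=0$ is always allowed and requires no knowledge of the
routers.} We write $N_k(t)$ for the number of interests sent to $k$ before
slot $t$.

For a suboptimal router $j$ define
\begin{equation}\label{eq:kappa}
\kappa_j:=\inf\bigl\{\KL(F_j\|G):\ G\text{ is a delay distribution with mean
less than }\mu_*-d\bigr\},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence, $\inf\emptyset=\infty$ and
$1/\infty=0$. For $d=0$ this is the quantity of \cite{BK96}.
Lemma~\ref{lem:J} in the Appendix gives
\begin{equation}\label{eq:kappabounds}
\frac1{\kappa_j}\le\frac{2\Var(X_j)}{\Delta_j^2}+\frac{2(\mu_j-1)}{\Delta_j}
\qquad\text{and}\qquad
\frac1{\kappa_j}\le\frac{D^2}{2\Delta_j^2},
\end{equation}
the first when the variance is finite and the second when $X_j\le D$.

It is convenient to subtract the minimal delay. Put $Y_k:=X_k-1$,
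$\nu_k:=\mu_k-1$ and $\nu_*:=\mu_*-1$. For an integer timeout $M\ge1$ let
\[
Y_k^{[M]}:=\min\{X_k,M\}-1 .
\]
This value is available $M$ slots after the interest is sent, whether or not an
answer has come. It lies in $[0,M]$ and increases to $Y_k$ as $M\to\infty$.

Time is divided into epochs $[t_m,t_{m+1})$, $m\ge1$, with ratios
$r_m:=t_{m+1}/t_m$. We consider two schedules:
\[
\text{slow: } t_m=(m+1)!,\quad r_m=m+2;\qquad\qquad
\text{fast: } t_m=2^{m^2},\quad r_m=2^{2m+1}.
\]
Results hold for both unless one is named. The algorithm has a parameter
$a\ge1$, whose default value is $1$. In epoch $m$ it uses
\begin{gather*}
B_m:=4r_{m+1}^a,\qquad
g_m:=\bigl\lceil 8\ln(2^{m+1}Kt_{m+2}^a)\bigr\rceil,\\
h_m:=\Bigl\lfloor\frac{t_m}{2Kg_m}\Bigr\rfloor,\qquad
n_m:=g_mh_m,\qquad
M_m:=\Bigl\lfloor\frac{t_m}{g_m^2}\Bigr\rfloor .
\end{gather*}

Some interests are designated as \emph{probes}. Within epoch $m$, let
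$Y_{k,i}^{[M_m]}$ be the observation from the $i$-th probe of router $k$. Given
$n_m$ such observations, split them into $g_m$ consecutive groups of size $h_m$,
and let $\hat\nu_k$ be a median of the group averages. The evidence from $s$
probes that $\nu_k$ exceeds a level $y>0$ is measured by
\begin{equation}\label{eq:W}
W_{k,s}(y):=\int_0^1\prod_{i=1}^s
\Bigl(1-\lambda+\lambda\,\frac{Y_{k,i}^{[M_m]}}{y}\Bigr)\,d\lambda .
\end{equation}

\paragraph{Algorithm audited greedy}
\begin{enumerate}
\item \textbf{Initialization:} The first leader is $\ell_1=1$. At all times,
every interest that is not a probe goes to the current leader.
\item \textbf{for each epoch $m=1,2,\dots$ do}
\item If $h_m=0$ or $M_m=0$, set $\ell_{m+1}=\ell_m$ and omit Steps 4--7.
\item Draw $U_m\in\{2t_m,\dots,t_{m+1}-1\}$, independently of everything else,
with $\PP[U_m=u]$ proportional to $1/u$. Start Step 5 in slot $U_m-t_m$.
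\item Send $n_m$ probes to $\ell_m$ and wait $M_m$ slots. Set
$y:=\max\{\hat\nu_{\ell_m}-d,\,1/h_m\}$. Declare all other routers active and
set $s:=0$.
\item While $s<n_m$ and some router is active, perform a round as follows. Send
$b:=\min\{1+\lfloor s/m\rfloor,\,n_m-s\}$ probes to each active router in order
of index, wait $M_m$ slots, and increase $s$ by $b$. Then dismiss every active
router $k$ with $\max_{i\le s}W_{k,i}(y)\ge B_m$.
\item Among $\ell_m$ and the routers still active, let $\ell_{m+1}$ be the one
with the smallest $\hat\nu_k$, breaking ties by index. It takes over in slot
$U_m$.
\item \textbf{end for}
\end{enumerate}

Steps 5--7 form the \emph{audit} of epoch $m$. The probes of Step 5, and those
of each round, occupy consecutive slots. No slot is idle, because the leader is
served during the waits. Lemma~\ref{lem:length} shows that the audit is complete
before slot $U_m$.

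To illustrate the size of $1/\kappa_j$, Table~\ref{tab:example} evaluates the
first bound in \eqref{eq:kappabounds} on the example of \cite{AJ12}. The delays
there are negative binomial with $r=10$, shifted by two slots. They are
unbounded, so \cite[Theorem~4]{AJ12} does not apply directly. With $d=\Delta$
and the truncation level $D=15$ used in that paper, $8D^2/d^2$ is about $564$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Router 1 & Router 2 & Router 3\\
\hline\hline
$p$ parameter & 0.8 & 0.7 & 0.6\\
mean delay & 4.50 & 6.29 & 8.67\\
variance & 3.13 & 6.12 & 11.11\\
upper bound on $1/\kappa_j$ for $d=0$ & -- & 9.76 & 4.96\\
\hline
\end{tabular}
\caption{Bounds on the asymptotic per-slot constant in the numerical example.}
\label{tab:example}
\end{table}

\section{Analysis of the exploratory phases}
\label{sec:audits}

We first ask when the audits become reliable. The answer involves three numbers
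that belong to the analysis and are not known to the algorithm. Let $H$ and $h$
be positive integers and let $\delta\ge1/h$. We call $(H,\delta,h)$
\emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] $\EE Y_k^{[H]}\ge\nu_*+d+3\delta$ for every suboptimal $k$.
\item[(A2)] Let $h'\ge h$ be any integer. For optimal $k$, the average of $h'$
independent copies of $Y_k$ exceeds $\nu_*+\delta$ with probability at most
$1/4$. For suboptimal $k$, the average of $h'$ independent copies of $Y_k^{[H]}$
is below $\nu_*+d+2\delta$ with probability at most $1/4$.
\end{itemize}
Admissible triples always exist. Since $d<\Delta$, monotone convergence gives
(A1) for all large $H$ and small $\delta$. The weak law of large numbers then
gives (A2) for large $h$. If (A1) holds and the variables in (A2) have variance
at most $\sigma^2$, then $h\ge\max\{4\sigma^2/\delta^2,1/\delta\}$ suffices by
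Chebyshev's inequality.

Fix an admissible triple. Let $m_0\ge1$ be the least index such that $M_m\ge H$
and $h_m\ge h$ for all $m\ge m_0$, and put $T:=t_{m_0+1}$.

We may draw in advance, independently for each epoch $m$ and router $k$, the
delays of all $n_m$ potential probes. This does not change the law of the
process, and it defines $\hat\nu_k$ even if $k$ is dismissed. Let $\cG_m$ be the
event that, in epoch $m$,
\[
\hat\nu_k\le\nu_*+\delta\ \text{ for all optimal }k,\qquad
\hat\nu_k\ge\nu_*+d+2\delta\ \text{ for all suboptimal }k .
\]
Let $\cE_m:=\cG_m\cap\{\ell_m\text{ is optimal}\}$.

\begin{theorem}\label{thm:leader}
Let $m\ge m_0$. On $\cE_m$ the new leader $\ell_{m+1}$ is optimal, and
\[
\PP[\cE_m^c]\le2^{m_0+1-m}\Bigl(\frac{T}{t_{m+1}}\Bigr)^a .
\]
Put $R:=H+Kh$. For the slow schedule, $T=O(R\ln^4R)$. For the fast schedule,
$m_0=O(\sqrt{\ln R})$ and $T\le Re^{O(\sqrt{\ln R})}$. The implied constants
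depend only on $a$.
\end{theorem}

Thus the leader in slot $t$ is wrong with probability $o(t^{-a})$, although the
threshold $B_m$ of a single audit is only $t^{o(1)}$. This low threshold makes
audits cheap. To quantify their cost, define for a random variable
$Y\in[0,\infty]$ and $y>0$
\[
J(Y,y):=\sup_{0<\lambda<1}\EE\ln\Bigl(1-\lambda+\lambda\frac Yy\Bigr),
\]
and put, for suboptimal $j$,
\[
\bar y:=\max\{\nu_*-d,0\}+\delta,\qquad
\gamma_j:=J\bigl(Y_j^{[H]},\bar y\bigr),\qquad
c_{j,m}:=\ln\frac{B_mH}{\delta\gamma_j}.
\]
The variable $Y_j^{[H]}$ is bounded and its mean exceeds $\bar y$, so
$0<\gamma_j<\infty$ by Lemma~\ref{lem:J}.

\begin{theorem}\label{thm:cost}
Let $m\ge m_0$, and let $L_{j,m}$ be the number of probes sent to a suboptimal
router $j$ in epoch $m$. Then
\[
\EE\bigl[L_{j,m}\,1\{\cE_m\}\bigr]\le
\Bigl(1+\frac1m\Bigr)\frac{c_{j,m}+\ln(2c_{j,m})}{\gamma_j}.
\]
\end{theorem}

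The timeout $M_m$ does not appear in this bound. Sending the probes in batches,
before their answers are known, costs only the factor $1+1/m$.

\section{Optimal per-slot bound for the audited greedy algorithm}
\label{sec:bound}

The random position of the audit converts the last two theorems into a
finite-time bound for each slot.

\begin{theorem}\label{thm:finite}
Let $F_1,\dots,F_K$ be any delay distributions with $\mu_*<\infty$, let
$0\le d<\Delta$, and let $(H,\delta,h)$ be admissible. For every set $S$ of
suboptimal routers, every $m\ge m_0$ and every slot $t\in[t_m,t_{m+1})$,
\begin{equation}\label{eq:finite}
\PP[I_t\in S]\le\frac1t\sum_{j\in S}\Bigl(1+\frac1m\Bigr)
\frac{c_{j,m}+\ln(2c_{j,m})}{\gamma_j\,\ln(r_m/2)}
+2^{m_0+1-m}\Bigl(\frac Tt\Bigr)^a .
\end{equation}
\end{theorem}

The first term is due to exploration and the second to wrong leaders. A larger
$a$ increases the first and makes the second decay faster. The bound holds for
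all admissible triples at once, and optimizing over them gives our main result.

\begin{theorem}\label{thm:main}
Let $F_1,\dots,F_K$ be any delay distributions with $\mu_*<\infty$, and let
$0\le d<\Delta$. For every suboptimal router $j$ we have $\kappa_j>0$, and the
audited greedy algorithm satisfies
\begin{equation}\label{eq:main}
\PP[I_t=j]\le\frac{a}{\kappa_j\,t}+o\Bigl(\frac1t\Bigr),\qquad t\to\infty .
\end{equation}
If all delays have finite variance, $\mu_*-d>1$, and the fast schedule is used,
then $o(1/t)$ can be replaced by $O\bigl(\ln\ln t/(t\sqrt{\ln t})\bigr)$.
\end{theorem}

Take $a=1$ and $d=0$, so that the algorithm knows nothing about the routers. For
bounded delays, \eqref{eq:kappabounds} shows that the constant $1/\kappa_j$ is
at least $16$ times smaller than that of \cite[Theorem~4]{AJ12}. The ratio can
be arbitrarily large, because $\kappa_j$ depends only on $F_j$ and $\mu_*$, and
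not on $D$ or on the smallest gap.

The constant cannot be lowered. For $D\in\{2,3,\dots\}\cup\{\infty\}$, let
$\cC(D,d)$ be the class of $(F_1,\dots,F_K)$ with delays at most $D$, with
$\mu_*<\infty$, and with all positive gaps larger than $d$. A policy is
\emph{consistent} on this class if $\EE N_k(t)=o(t^\eta)$ for every $\eta>0$,
every instance in the class and every suboptimal $k$. The following is the
classical lower bound of \cite{LR85,BK96}, adapted to our classes.

\begin{theorem}\label{thm:lower}
If a policy is consistent on $\cC(D,d)$, then for every instance in this class
and every suboptimal router $j$,
\[
\limsup_{t\to\infty}t\,\PP[I_t=j]\ \ge\
\liminf_{t\to\infty}\frac{\EE N_j(t)}{\ln t}\ \ge\ \frac1{\kappa_j}.
\]
\end{theorem}

Summing \eqref{eq:main} over time shows that our algorithm is consistent on
$\cC(\infty,d)$. Hence, for $a=1$,
\[
\limsup_{t\to\infty}t\,\PP[I_t=j]
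=\lim_{t\to\infty}\frac{\EE N_j(t)}{\ln t}=\frac1{\kappa_j}.
\]
In particular, knowing $D$ does not improve the constant. When all means are
finite, the cumulative regret is $\sum_j(\Delta_j/\kappa_j)\ln t+o(\ln t)$, which
replaces the leading term of \cite{SCLM25} by the optimal one.

Theorem~\ref{thm:lower} also shows why cumulative optimality is not enough. Take
$d=0$ and two routers with constant delays $2$ and $3$, so that
$\kappa_2=\ln2$. A consistent deterministic policy follows a fixed trajectory
and uses the second router infinitely often. So $\PP[I_t=2]=1$ in infinitely
many slots, however small its regret may be.

We next give a bound that is valid from the first slot.

\begin{theorem}\label{thm:uniform}
Run the algorithm with the slow schedule, $a=1$ and $d=0$. There is a universal
constant $C$ such that
\begin{equation}\label{eq:uniform}
\PP[I_t\text{ is suboptimal}\,]\le\frac{C\,Q\ln^4Q}{t}
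\qquad\text{for all }t\ge1
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] all delays are at most $D$, and $Q=D+KD^2/\Delta^2$;
\item[(ii)] all delays have variance at most $\sigma^2$, where $\sigma>0$, and
$Q=(K+\Delta)(1+\mu_*/\Delta+\sigma^2/\Delta^2)$.
\end{itemize}
Conversely, fix $K$, an integer $D\ge2$ and $0<\Delta_0\le(D-1)/8$. Suppose that
a policy satisfies $\PP[I_t\text{ is suboptimal}\,]\le A/t$ for all $t\ge1$ and
all instances in $\cC(D,\Delta_0)$. Then $A\ge c\,(D+KD^2/\Delta_0^2)$ for a
universal $c>0$.
\end{theorem}

The policy in the converse may know $D$ and $\Delta_0$. So ignorance of these
two numbers costs at most a factor of order $\ln^4Q$, and the exponential
dependence on $D$ in \cite[Theorem~4]{AJ12} disappears.

Finally, the costs need not equal the delays. Suppose that an interest sent to
router $k$ produces a pair $(Y_k,X_k)$ with an arbitrary joint law. The cost
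$Y_k\in[0,\infty)$ is revealed after the delay $X_k\in\{1,2,\dots\}$. Put
$\nu_k:=\EE Y_k$ and suppose that $\nu_*:=\min_k\nu_k<\infty$. Optimality and
gaps now refer to the $\nu_k$. In \eqref{eq:kappa}, $F_j$ is replaced by the law
of $Y_j$, and $G$ ranges over the laws on $[0,\infty)$ with mean less than
$\nu_*-d$.

\begin{theorem}\label{thm:general}
In this model, run the algorithm with
$Y_k^{[M]}:=\min\{Y_k,M\}\,1\{X_k<M\}$. Then \eqref{eq:finite} and
\eqref{eq:main} hold. If costs lie in $[0,1]$ and delays are less than an
integer $D$, then, with the parameters of Theorem~\ref{thm:uniform},
\eqref{eq:uniform} holds with $Q=D+K/\Delta^2$.
\end{theorem}

The ordinary bandit problem is the case $X_k\equiv1$. For costs in $[0,1]$, one
algorithm therefore has the constant of \cite{BK96} as its asymptotic per-slot
bound, and also satisfies a bound $\widetilde O(K/\Delta^2)/t$ in every slot.

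\section{Conclusion}
\label{sec:conclusion}

We have determined the optimal constant in the per-slot bound for interest
forwarding. It is attained without a bound on the delays, without knowledge of
the gaps, and with no moment condition beyond a finite mean for the best router.
Since the lower bound also applies to a user who sees each delay at once, the
delay of the feedback has no effect on this constant.

Some questions remain. The uniform upper and lower bounds differ by the factor
$\ln^4Q$, and our best uniform bound and our best convergence rate use different
schedules. The numerical constants have not been optimized, and we do not claim
that \eqref{eq:finite} is below the bound of \cite{AJ12} in every early slot. We
also do not improve the additive delay term in the cumulative bound of
\cite{SCLM25}.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Material}

We use the following standard facts.
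\begin{itemize}
\item \emph{Hoeffding's inequality.} If $g$ independent events each have
probability at most $1/4$, then at least half of them occur with probability at
most $e^{-g/8}$.
\item \emph{Ville's inequality.} A nonnegative supermartingale with $W_0=1$
satisfies $\PP[\sup_sW_s\ge B]\le1/B$ for $B>0$.
\item \emph{Wald's identity.} If the $\xi_i$ are i.i.d.\ and bounded and $\tau$
is a bounded stopping time, then $\EE\sum_{i\le\tau}\xi_i=\EE\xi_1\,\EE\tau$.
\item \emph{The Donsker--Varadhan inequality.} For bounded $f$,
$\EE_Ff\le\KL(F\|G)+\ln\EE_Ge^f$.
\item \emph{Pinsker's inequality.} If $F$ and $G$ are laws on $[0,D]$ whose means
differ by at least $\epsilon$, then $\KL(F\|G)\ge2\epsilon^2/D^2$.
\end{itemize}

The first lemma is the regret bound of the universal portfolio \cite{CO96}.

\begin{lemma}\label{lem:cover}
For $z_1,\dots,z_s\ge0$ and $\lambda\in[0,1]$,
\[
\prod_{i=1}^s(1-\lambda+\lambda z_i)\le
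(s+1)\int_0^1\prod_{i=1}^s(1-x+xz_i)\,dx .
\]
\end{lemma}

\begin{proof}
The product is a combination, with nonnegative coefficients, of the polynomials
$\lambda^i(1-\lambda)^{s-i}$. Each of them is at most
$\binom si^{-1}=(s+1)\int_0^1x^i(1-x)^{s-i}dx$.
\end{proof}

Part (a) of the next lemma is the duality formula of Honda and Takemura
\cite{HT15}. We include a proof because we need it without moment conditions.
We write $\delta_0$ for the unit mass at zero.

\begin{lemma}\label{lem:J}
Let $Y\in[0,\infty]$ have law $F$, let $0<y<\EE Y$, and put $\epsilon:=\EE Y-y$.
\begin{itemize}
\item[(a)] $J(Y,y)$ is the infimum of $\KL(F\|G)$ over the laws $G$ on
$[0,\infty)$ with mean less than $y$. The infimum is unchanged if we also
require $G\ll F+\delta_0$.
\item[(b)] If $Y$ has finite variance, then $J(Y,y)>0$ and
$1/J(Y,y)\le2\Var(Y)/\epsilon^2+2\,\EE Y/\epsilon$.
\item[(c)] If $Y\le D$, then $J(Y,y)\ge2\epsilon^2/D^2$.
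\end{itemize}
\end{lemma}

\begin{proof}
Write $J=J(Y,y)$, $Z=Y/y-1\ge-1$ and $\phi_\lambda=1+\lambda Z$.

(a) If $G$ has mean less than $y$, then $\EE_G\phi_\lambda\le1$. Apply the
Donsker--Varadhan inequality to $\ln\min\{\phi_\lambda,n\}$ and let
$n\to\infty$. This gives $\EE\ln\phi_\lambda\le\KL(F\|G)$, so $J\le\KL(F\|G)$.

For the reverse inequality we may assume $J<\infty$, and then $Y<\infty$ almost
surely. The function $\psi(\lambda)=\EE[1/\phi_\lambda]$ is continuous on
$(0,1)$. By monotone convergence,
\[
\frac{1-\psi(\lambda)}{\lambda}=\EE\frac{Z}{1+\lambda Z}
\longrightarrow\EE Z>0\qquad\text{as }\lambda\downarrow0,
\]
so $\psi<1$ near zero. There are two cases.

If $\psi(\lambda)=1$ for some $\lambda\in(0,1)$, then $dG=dF/\phi_\lambda$ is a
probability law. It satisfies $\EE_G\phi_\lambda=1$, so its mean is $y$, and
$\KL(F\|G)=\EE\ln\phi_\lambda\le J$.

Otherwise $\psi<1$ on $(0,1)$. Fatou's lemma, as $\lambda\uparrow1$, gives
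$\EE[y/Y]\le1$, and in particular $Y>0$ almost surely. The law
$G=(y/Y)F+(1-\EE[y/Y])\delta_0$ has mean $y$. Since
$Y/y\le\phi_\lambda/\lambda$, we have
$\KL(F\|G)=\EE\ln(Y/y)\le J-\ln\lambda$ for every $\lambda\in(0,1)$. So again
$\KL(F\|G)\le J$.

In both cases, for $0<\eta<1$ the law $G_\eta=(1-\eta)G+\eta\delta_0$ has mean
less than $y$, and $\KL(F\|G_\eta)\le J-\ln(1-\eta)$. Let $\eta\downarrow0$.

(b) For $x\ge-\lambda$ we have
$x-\ln(1+x)=\int_0^x\frac{u}{1+u}\,du\le\frac{x^2}{2(1-\lambda)}$. With
$\alpha=\EE Z$ and $v=\EE Z^2$ this gives
$J\ge\lambda\alpha-\lambda^2v/(2(1-\lambda))$. The choice
$\lambda=\alpha/(\alpha+v)$ yields $J\ge\alpha^2/(2(\alpha+v))$. Substitute
$\alpha=\epsilon/y$ and $v=(\Var(Y)+\epsilon^2)/y^2$.

(c) By (a) it suffices to consider laws $G$ on $[0,D]$, and Pinsker's inequality
applies.
\end{proof}

Part (a) shows that
\begin{equation}\label{eq:dual}
\kappa_j=J(Y_j,\nu_*-d)\quad\text{if }\nu_*>d .
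\end{equation}
If $\nu_*\le d$, the set in \eqref{eq:kappa} is empty and $\kappa_j=\infty$.
Parts (b) and (c), with $\epsilon=\Delta_j+d\ge\Delta_j$, now give
\eqref{eq:kappabounds}.

\begin{lemma}\label{lem:length}
The audit of epoch $m$ takes at most $t_m$ slots.
\end{lemma}

\begin{proof}
The probes take at most $Kn_m\le t_m/2$ slots. Since
$1+\lfloor s/m\rfloor\ge(s+1)/m$, every round of Step 6 except possibly the last
multiplies $s+1$ by at least $1+1/m\ge2^{1/m}$. Also $s+1\le n_m+1\le t_m$.
Including Step 5, there are therefore at most $2+m\log_2t_m$ waits. As
$g_m\ge5(m+1)$ and $g_m\ge5\log_2t_m$, this number is at most $g_m^2/2$. So the
waits take at most $M_mg_m^2/2\le t_m/2$ slots.
\end{proof}

\subsection{Proof of Theorem \ref{thm:leader}}

Let $m\ge m_0$. Then $Y_k^{[H]}\le Y_k^{[M_m]}\le Y_k$ and $h_m\ge h$. By (A2),
each group average of router $k$ violates the inequality required of $\hat\nu_k$
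in $\cG_m$ with probability at most $1/4$. The median violates it only if at
least half of the group averages do. Hence
\begin{equation}\label{eq:rho}
\PP[\cG_m^c]\le Ke^{-g_m/8}\le2^{-m-1}t_{m+2}^{-a}.
\end{equation}

On $\cG_m$ every optimal router has a smaller estimate than every suboptimal
one. So on $\cG_m$, Step 7 selects an optimal router whenever one is among the
candidates. In particular, $\ell_{m+1}$ is optimal on $\cE_m$.

Let $q_m:=\PP[\ell_m\text{ is suboptimal}]$, and fix an optimal router $*$.
Suppose that $\cG_m$ holds and $\ell_{m+1}$ is suboptimal. Then $\ell_m$ is
suboptimal, the level satisfies $y\ge\hat\nu_{\ell_m}-d\ge\nu_*$, and $*$ is
dismissed. Thus
\[
q_{m+1}\le\PP[\ell_m\text{ is suboptimal},\ y\ge\nu_*,\ *\text{ is dismissed}]
+\PP[\cG_m^c].
\]
Condition on a suboptimal value of $\ell_m$ and on its probes in epoch $m$. This
fixes $y$, while the observations of $*$ remain i.i.d.\ with mean at most
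$\nu_*$. If $y\ge\nu_*$, each factor in \eqref{eq:W} has mean at most one. Then
$W_{*,s}(y)$ is a nonnegative supermartingale in $s$ that starts at one, and
Ville's inequality gives
\begin{equation}\label{eq:recursion}
q_{m+1}\le\frac{q_m}{B_m}+\PP[\cG_m^c].
\end{equation}

Put $w_m:=2^{m_0-m}(T/t_{m+1})^a$. Then $w_{m_0}=1$ and $w_m/B_m=w_{m+1}/2$.
Since $m_0\ge1$ and $T\ge1$, \eqref{eq:rho} gives $\PP[\cG_m^c]\le w_{m+1}/2$. By
\eqref{eq:recursion} and induction, $q_m\le w_m$ for all $m\ge m_0$. Therefore
\[
\PP[\cE_m^c]\le q_m+\PP[\cG_m^c]\le2w_m ,
\]
which is the claimed inequality.

It remains to bound $T$. If $m_0=1$, then $T$ is an absolute constant. Otherwise
let $i=m_0-1$. By minimality, $M_i<H$ or $h_i<h$, so
\[
t_i<\max\{Hg_i^2,\,2Khg_i\}\le Rg_i^2 .
\]
For both schedules $i\le\log_2t_i$ and $\ln t_{i+2}=O(\ln t_i)$. As $K\le R$, it
follows that $g_i=O(\ln(Rt_i))$, and hence $t_i=O(R\ln^2R)$. Now
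$T=t_ir_ir_{i+1}$. For the slow schedule, $i=O(\ln R)$ and
$r_ir_{i+1}=O(\ln^2R)$. For the fast schedule, $i=O(\sqrt{\ln R})$ and
$r_ir_{i+1}=2^{4i+4}$. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

Let $\overline W_s$ be given by \eqref{eq:W} for router $j$, with $Y_{j,i}^{[H]}$
in place of $Y_{j,i}^{[M_m]}$ and $\bar y$ in place of $y$. Define
\[
\tau:=\min\bigl\{n_m,\ \inf\{s\ge1:\overline W_s\ge B_m\}\bigr\}.
\]
This is a bounded stopping time for the potential probes of $j$ in epoch $m$,
and it depends on nothing else.

On $\cE_m$ we have $j\ne\ell_m$ and $\hat\nu_{\ell_m}\le\nu_*+\delta$. Also
$1/h_m\le1/h\le\delta$, so $y\le\bar y$. Since $M_m\ge H$, it follows that
$W_{j,s}(y)\ge\overline W_s$ for all $s$. Thus $j$ takes no part in a round that
begins with $s\ge\tau$. Its last round begins with some $s\le\tau-1$, and so
\begin{equation}\label{eq:batch}
L_{j,m}\le s+1+\lfloor s/m\rfloor\le(1+1/m)\,\tau\qquad\text{on }\cE_m .
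\end{equation}

We now bound $\EE\tau$, with no conditioning. Fix $\lambda\in(0,1)$ and let
$\xi_i=\ln(1-\lambda+\lambda Y_{j,i}^{[H]}/\bar y)$. These variables are i.i.d.\
and bounded. By (A1) we have $H\ge3\delta$, and also $\bar y\ge\delta$, so
$\xi_i\le\ln(H/\delta)$. Since $\overline W_{\tau-1}<B_m$,
Lemma~\ref{lem:cover} with $s=\tau-1$ gives
\[
\sum_{i=1}^{\tau}\xi_i\le\ln(\tau B_m)+\ln(H/\delta).
\]
Take expectations, using Wald's identity on the left and Jensen's inequality on
the right. The supremum over $\lambda$ then gives
\[
\gamma_j\,\EE\tau\le\ln(B_mH/\delta)+\ln\EE\tau .
\]
For $x=\gamma_j\EE\tau>0$ this reads $x\le c_{j,m}+\ln x$. Since $\ln x\le x/2$,
we get $x\le2c_{j,m}$, and then $x\le c_{j,m}+\ln(2c_{j,m})$. Combine this with
\eqref{eq:batch}. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

By Lemma~\ref{lem:length}, the probes of router $j$ in epoch $m$ occupy the
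slots $U_m-i$ with $i$ in a random set $\mathcal O_j\subseteq\{1,\dots,t_m\}$ of
size $L_{j,m}$. The set $\mathcal O_j$ and the event $\cE_m$ are determined by
$\ell_m$ and the potential probes of epoch $m$. They are therefore jointly
independent of $U_m$.

We have $\sum_{u=2t_m}^{t_{m+1}-1}1/u\ge\ln(r_m/2)>0$. Hence, for every $i\ge1$,
\[
\PP[U_m=t+i]\le\frac1{(t+i)\ln(r_m/2)}\le\frac1{t\ln(r_m/2)} .
\]
On $\cE_m$ both $\ell_m$ and $\ell_{m+1}$ are optimal. So in epoch $m$ a
suboptimal router $j$ receives only probes, and
\[
\PP[I_t=j,\ \cE_m]
=\sum_{i=1}^{t_m}\PP[U_m=t+i]\;\PP[i\in\mathcal O_j,\ \cE_m]
\le\frac{\EE[L_{j,m}1\{\cE_m\}]}{t\ln(r_m/2)} .
\]
Sum over $j\in S$ and apply Theorem~\ref{thm:cost}. Then add $\PP[\cE_m^c]$,
using Theorem~\ref{thm:leader} and $t<t_{m+1}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix an admissible triple. For both schedules, $r_m\to\infty$ and
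$\ln r_{m+1}/\ln r_m\to1$. Hence
\[
\frac{c_{j,m}+\ln(2c_{j,m})}{\ln(r_m/2)}\longrightarrow a .
\]
The last term of \eqref{eq:finite} is $o(1/t)$, because $a\ge1$ and
$m\to\infty$. Thus
\[
\limsup_{t\to\infty}t\,\PP[I_t=j]\le a/\gamma_j .
\]
The left side does not depend on the triple. Let $H\uparrow\infty$ and
$\delta\downarrow0$, choosing a suitable $h$ for each pair.

Suppose that $\nu_*>d$. For each $\lambda$, the variable
$\ln(1-\lambda+\lambda Y_j^{[H]}/\bar y)$ is at least $\ln(1-\lambda)$ and
increases to $\ln(1-\lambda+\lambda Y_j/(\nu_*-d))$. Monotone convergence, an
exchange of suprema and \eqref{eq:dual} give $\gamma_j\uparrow\kappa_j$.

Suppose instead that $\nu_*\le d$. Then $\bar y=\delta$, and $Y_j^{[H]}$ is
positive with positive probability by (A1). Monotone convergence gives
$\gamma_j\ge\EE\ln\bigl(\frac12+Y_j^{[H]}/(2\delta)\bigr)\to\infty=\kappa_j$.

In both cases $\kappa_j\ge\gamma_j>0$, and \eqref{eq:main} follows.

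For the last assertion put $y_0=\nu_*-d>0$. Here $\kappa_j<\infty$ by
\eqref{eq:dual}, since $\nu_j<\infty$. For $t$ in a late epoch $m$ take $H=m+1$
and $\delta=1/m$. Truncation does not increase variance, so the triple is
admissible with some $h=O(m^2)$. By Theorem~\ref{thm:leader},
$m_0=O(\sqrt{\ln m})$ and $T=m^{O(1)}$. So \eqref{eq:finite} applies for large
$m$, and its last term is $O(1/(mt))$. Since $Y_j^{[H]}=\min\{Y_j,m\}$,
\[
1-\lambda+\lambda\frac{Y_j}{y_0}\le
\Bigl(1+\frac{\delta}{y_0}\Bigr)\max\Bigl\{1,\frac{Y_j}{m}\Bigr\}
\Bigl(1-\lambda+\lambda\frac{Y_j^{[H]}}{y_0+\delta}\Bigr).
\]
Taking logarithms and expectations gives
$\kappa_j\le\gamma_j+(1/y_0+\nu_j)/m$. Moreover, $c_{j,m}=2am\ln2+O(\ln m)$ and
$\ln(r_m/2)=2m\ln2$. Therefore
\[
t\,\PP[I_t=j]\le\frac a{\kappa_j}+O\Bigl(\frac{\ln m}{m}\Bigr),
\]
and $m=\lfloor\sqrt{\log_2t}\rfloor$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

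The first inequality follows from $\EE N_j(t)=\sum_{s<t}\PP[I_s=j]$. For the
second we may assume $\kappa_j<\infty$, and we use the change of measure in the
form given in \cite{GMS19}.

Let $\eta\in(0,1)$. By Lemma~\ref{lem:J}(a), there is a delay distribution $G$
with mean less than $\mu_*-d$ and $\KL(F_j\|G)\le\kappa_j+\eta$, which is
concentrated on the support of $F_j$ together with the point $1$. Replace $F_j$
by $G$. In the new instance $j$ is the only optimal router and all other gaps
exceed $d$, so it belongs to $\cC(D,d)$. Denote its law by $\PP'$.

Let $\mathcal A=\{N_j(t)<t/2\}$. Consistency and Markov's inequality give
$\PP[\mathcal A]\to1$, and $\PP'[\mathcal A]\le t^{\eta-1}$ for large $t$.
Consider the record consisting of the policy's internal randomness and the
routers and delays of the first $t$ interests, answered or not. By the chain
rule, the divergence between its laws under $\PP$ and $\PP'$ is
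$\EE N_j(t)\,\KL(F_j\|G)$. The event $\mathcal A$ is a function of this record,
so the data processing inequality yields
\[
(\kappa_j+\eta)\,\EE N_j(t)\ge
\PP[\mathcal A]\ln\frac1{\PP'[\mathcal A]}-\ln2
\ge(1-o(1))(1-\eta)\ln t .
\]
Let $t\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

In each case we find an admissible triple with
\begin{equation}\label{eq:triple}
H+Kh=O(Q),\qquad \sum_j\frac1{\gamma_j}=O(Q),\qquad \frac H\delta=O(Q^2),
\end{equation}
where the sum is over the suboptimal routers and the constants are universal.
This suffices. Indeed, Theorem~\ref{thm:leader} then gives $T=O(Q\ln^4Q)$. For
$t<t_{m_0}$ we use the trivial bound $1\le T/t$. For $t\ge t_{m_0}$ we use
\eqref{eq:finite} with $S$ the set of all suboptimal routers. Its last term is
at most $2T/t$. Since $c_{j,m}\le\ln(4r_{m+1})+O(\ln Q)$ and
$\ln(4r_{m+1})=O(\ln(r_m/2))$, its first term is $O(Q\ln Q)/t$.

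In case (i), take $H=D$, $\delta=\Delta/3$ and $h=\lceil9D^2/\Delta^2\rceil$.
Then $Y_k^{[H]}=Y_k$, so (A1) holds. The variances are at most $D^2/4$ and
$\Delta\le D$, so (A2) holds and $h\delta\ge1$. Lemma~\ref{lem:J}(c) gives
$\gamma_j\ge8\Delta^2/(9D^2)$, and \eqref{eq:triple} follows.

In case (ii), put $V=1+\mu_*/\Delta+\sigma^2/\Delta^2$. Take
$H=\lceil\Delta V\rceil$, $\delta=\Delta/4$ and $h=\lceil64V\rceil$. For
suboptimal $k$, the variable $X'=X_k-\Delta_k+\Delta$ is at most $X_k$ and has
mean $\mu_*+\Delta\le H-\sigma^2/\Delta$. The inequality
$(x-u)^+\le x^2/(4u)$, with $x=X'-\EE X'$ and $u=\sigma^2/\Delta$, gives
$\EE(X'-H)^+\le\Delta/4$. Hence $\EE\min\{X_k,H\}\ge\mu_*+3\Delta/4$, which is
(A1). Truncation does not increase variance and $\mu_*\ge1$, so (A2) holds and
$h\delta\ge1$. Lemma~\ref{lem:J}(b), with $\epsilon\ge2\delta$, gives
\[
\frac1{\gamma_j}\le\frac{8\sigma^2}{\Delta^2}+2+\frac{\nu_*+\delta}{\delta}
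\le8V .
\]
Since $H\le2\Delta V$ and $Q=(K+\Delta)V$, \eqref{eq:triple} follows.

For the converse, note that the policy is consistent on $\cC(D,\Delta_0)$. Put
$\theta=\Delta_0/(D-1)\le1/8$. Consider delays in $\{1,D\}$, where the value $D$
has probability $1/2$ for router $1$ and $1/2+2\theta$ for the others. The gaps
equal $2\Delta_0$, so this instance is in the class. The law $G$ on $\{1,D\}$
that gives $D$ the probability $1/2-2\theta$ has mean $\mu_*-2\Delta_0$. Taking
$d=\Delta_0$ in \eqref{eq:kappa} and bounding $\KL$ by the $\chi^2$ divergence,
we get
\[
\kappa_j\le\frac{(4\theta)^2}{1/4-4\theta^2}\le86\,\theta^2\qquad(j\ne1).
\]
Since $\sum_{j\ne1}\EE N_j(t)\le1+A(1+\ln t)$, Theorem~\ref{thm:lower} gives
\[
A\ge\frac{(K-1)(D-1)^2}{86\,\Delta_0^2}.
\]

Next let one router have the constant delay $u=\lfloor D/2\rfloor$ and all the
others the constant delay $D$. These $K$ instances are also in the class. No
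answer arrives before slot $u$, so $I_u$ has the same law in all of them. In one
of them, therefore, $I_u$ is suboptimal with probability at least $1/2$. Hence
$A\ge u/2\ge D/6$. The two lower bounds on $A$ together prove the claim. \qed

\subsection{Proof of Theorem \ref{thm:general}}

The proofs of Theorems~\ref{thm:leader}--\ref{thm:finite} and of \eqref{eq:main}
use only the following properties of the observations. The potential probes are
independent, and identically distributed for each router. The value $Y_k^{[M]}$
is available $M$ slots after the probe is sent, lies in $[0,M]$, and increases
to $Y_k$ as $M\to\infty$. All of these hold for $\min\{Y_k,M\}1\{X_k<M\}$, the
last because $X_k$ is finite. Lemma~\ref{lem:J} was proved for arbitrary
nonnegative variables, so \eqref{eq:dual} holds as well. This proves
\eqref{eq:finite} and \eqref{eq:main}.

If $Y_k\le1$ and $X_k<D$, then $Y_k^{[D]}=Y_k$. The triple $H=D$,
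$\delta=\Delta/3$, $h=\lceil9/\Delta^2\rceil$ is admissible by Chebyshev's
inequality, and $\gamma_j\ge8\Delta^2/9$ by Lemma~\ref{lem:J}(c). Thus
\eqref{eq:triple} holds with $Q=D+K/\Delta^2$, and \eqref{eq:uniform} follows as
before. \qed

\end{document}
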